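# The Optimal Communication Delay of Sparse Coded Matrix Computations in D2D-Enabled Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In linearized federated learning (FL), $k$ clients can share their data blocks among themselves and with $s\le k$ helpers over device-to-device (D2D) links, so that any $s$ stragglers may be ignored. The scheme of Das, Ramamoorthy, Love and Brinton makes a client send up to $s+1$ blocks. We determine how fast this exchange can be for linear schemes on a fully connected network. With $p$ ports per client, exactly $\lceil\log_{p+1}(s+1)\rceil$ rounds are necessary and sufficient. Our scheme attains this with one block per message, and simultaneously minimizes the encoding weight and the number of blocks a client can access. We then allow messages of any length, with one port and blocks of at least $s$ entries. Among schemes in which each block enters only $s+1$ coded blocks, the least communication volume in $T\ge\log_2(s+1)$ rounds is $\Theta\big(1+2^{-T}(s+1)\log(s+1)\big)$. This determines their optimal delay up to the time of a constant number of block transmissions.

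## 1. Introduction

Training a linearized FL model requires repeated products $\mathbf A^\top\mathbf x$, where the block-columns of $\mathbf A$ are generated at different clients. Coding protects these products against slow or failed clients, known as stragglers. Since the server may not see the data, the clients have to build the code themselves.

Das et al. [1] proposed a cyclic scheme for this task. It tolerates the maximum number $s$ of stragglers with weight $s+1$, meaning that every coded block combines $s+1$ data blocks. Low weight preserves sparsity, and a client sees only a limited part of the data. However, a client sends up to $s+1$ blocks, so the delay is linear in $s$. The weight was later reduced to its minimum for a central encoder [2]; see also the balanced sparsest MDS codes of [3]. Neither work considers D2D delay.

The closest results on delay are due to Wang and Raviv [4], who improve on [5]. They encode systematic codes in the communication model used below. For an MDS code, their parity blocks have weight $k$, which forces at least $\log_2k$ rounds with one port. Their $s\times s$ subroutine has volume about $2\sqrt s$ blocks in general and $\log_2 s$ blocks for Fourier matrices. Their lower bound of order $\sqrt s$ concerns schedules that can compute every matrix, so it does not apply when the code may be chosen.

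In this work we optimize the code and the schedule together. Theorem 1 gives a scheme that is exactly optimal in rounds, weight and access for all $s\le k$. Theorem 2 gives lower bounds on the volume of one-port linear schemes, and Theorem 3 matches them for the sparsest codes. For these codes, constant volume takes $\log_2s+\log_2\log_2s\pm O(1)$ rounds.

Several ingredients are borrowed. The first scheme uses circulant shifts as in [4], [6], and its analysis adapts monotone routing on hypercubes [7]. The counting in Theorem 2(a) is in the spirit of the time–cost trade-off for gossiping [8]. The second scheme uses the link between superconcentrators and codes [9], [10], Pippenger's recursion [11], partial superconcentrators [12], [13], and hybrid all-reduce schedules [14]. Its new element is a superconcentrator whose evaluation meets the round lower bound up to an additive constant.

## 2. Network and Communication Architecture

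There are $n=k+s$ clients $W_0,\dots,W_{n-1}$, where $1\le s\le k$. Each of $k$ *active* clients owns one block of $\mathbf A=[\mathbf A_0\ \cdots\ \mathbf A_{k-1}]$, and the other $s$ clients are *passive*. Every block has $N$ real entries. Logarithms are to base 2 unless indicated.

The exchange has $T$ rounds, scheduled independently of the data. In a round, each client sends at most $p$ messages and receives at most $p$ messages, and any two clients may communicate. A message is a vector of any length that is a linear function of the entries its sender held at the start of the round. Lengths are measured in blocks, i.e., in units of $N$ entries. The *volume* $V$ is the sum over all rounds of the length of the longest message. As in [4], the *delay* is $\alpha T+\beta V$, where $\alpha>0$ is the start-up time and $\beta>0$ is the transfer time of one block.

After the exchange, $W_j$ forms a coded block $\tilde{\mathbf A}_j$, of the same size as a data block, as a linear function of what it holds. It then computes $\tilde{\mathbf A}_j^\top\mathbf x$. As in [1], straggling occurs in this computation phase. A scheme is *straggler-optimal* if the results of any $k$ clients determine $\mathbf A^\top\mathbf x$ for all $\mathbf A$ and $\mathbf x$.

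The *weight* of a scheme is the largest number of data blocks on which one coded block depends. Its *access* is the largest number on which everything held by one client depends. Suppose that $\mathbf A_i$ participates in $s+\mu_i$ coded blocks, and let $\bar\mu$ be the average of the $\mu_i$. Any $s$ of these coded blocks may be lost. Hence, in a straggler-optimal scheme, $\mu_i\ge1$ and

$$\text{any }\mu_i\text{ of them determine }\mathbf A_i\text{ when all other data blocks are zero.}\tag{1}$$

We call a scheme *sparsest* if every $\mu_i=1$. Counting participations gives the bound of [2]: the weight, and hence the access, is at least

$$\hat\omega=\lceil k(s+1)/n\rceil .$$

We have $\hat\omega=s+1$ exactly when $k>s^2$. A scheme of weight $\hat\omega$ has $\bar\mu\le n\hat\omega/k-s<3$.

Our schemes are described by acyclic *encoding graphs*. The inputs are the data blocks and the outputs are the coded blocks. Every non-input vertex is a linear combination of its in-neighbors, with coefficients drawn independently from a continuous distribution. The following criterion is standard (cf. [1], [10]).

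**Lemma 1.** If every set of $k$ outputs is joined to the $k$ inputs by $k$ vertex-disjoint paths, then the scheme is straggler-optimal with probability one.

*Proof.* The determinant of the $k\times k$ system for given outputs is a polynomial in the coefficients. Setting the coefficients to 1 on the paths and to 0 elsewhere gives a permutation matrix. Thus each of these finitely many polynomials is nonzero, and almost surely none vanishes. ∎

## 3. Homogeneous Edge Computing

### 3.1. A round-optimal scheme

The main idea of Alg. 1 is to spread the active clients evenly around a ring and to forward coded blocks, using long shifts first.

> **Algorithm 1: Round-optimal D2D encoding**
>
> **Input:** blocks $\mathbf A_0,\dots,\mathbf A_{k-1}$; $n=k+s$ clients with $p$ ports each.
>
> 1. Label the clients so that $\mathbf A_i$ is owned by $W_{a_i}$, where $a_i=\lfloor in/k\rfloor$.
> 2. Set $T=\lceil\log_{p+1}(s+1)\rceil$, $w_0=s+1$ and $w_t=\lceil w_{t-1}/(p+1)\rceil$.
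> 3. For $t=1,\dots,T$, let $E_t=\{\lfloor jw_{t-1}/(p+1)\rfloor:0\le j\le p\}$. For each nonzero $e\in E_t$, every $W_v$ sends to $W_{v+e}$ (indices mod $n$) a fresh random linear combination of the blocks it holds.
> 4. Every $W_v$ takes $\tilde{\mathbf A}_v$ to be a fresh random linear combination of the blocks it holds.
>
> **Output:** $\mathbf A^\top\mathbf x$, decoded from any $k$ of the products $\tilde{\mathbf A}_v^\top\mathbf x$.

**Theorem 1.** For all $1\le s\le k$ and $p\ge1$, Alg. 1 is straggler-optimal with probability one. It uses $\lceil\log_{p+1}(s+1)\rceil$ rounds of one-block messages, it is sparsest, and its weight and access equal $\hat\omega$. No straggler-optimal scheme has fewer rounds, smaller weight or smaller access.

*Proof.* A block influences at most $(p+1)^T$ clients in $T$ rounds and must influence at least $s+1$. Together with Sec. 2, this proves the last statement.

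For the construction, note that $w_T=1$ and that:

- (i) $\max E_t=w_{t-1}-w_t$;
- (ii) consecutive elements of $E_t\cup\{w_{t-1}\}$ differ by at most $w_t$;
- (iii) every nonzero $e\in E_t$ satisfies $e\ge w_t-1$.

By (i), $\mathbf A_i$ reaches only the positions $a_i,\dots,a_i+s$. Extend $a_i=\lfloor in/k\rfloor$ to all $i\in\mathbb Z$. Then $W_v$ sees only blocks with $in/k\in[v-s,v+1)$, and there are at most $\hat\omega$ of them. It remains to verify the condition of Lemma 1. Fix $k$ surviving clients.

*Step 1: Assigning destinations.* List the integers congruent mod $n$ to a survivor as an increasing sequence $(b_i)_{i\in\mathbb Z}$, so that $b_{i+k}=b_i+n$. Among the possible indexings, take the lowest for which $b_i\ge a_i$ for all $i$. Then $b_{j-1}<a_j$ for some $j$. For $j-k\le i<j$ we obtain

$$b_i\le a_j-(j-i),\qquad a_i\ge a_j-n+k-(j-i).$$

By periodicity, $0\le b_i-a_i\le s$ for all $i$.

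*Step 2: Routing.* Token $i$ travels from $a_i$ to $b_i$. In round $t$, it advances by the largest element of $E_t$ that does not exceed its remaining distance. By (ii), the remaining distance after round $t$ is less than $w_t$, so the token arrives after round $T$. Its nonzero moves define a path from input $\mathbf A_i$, through messages, to the output at $b_i$.

*Step 3: No message is used twice.* Suppose that two of the $k$ paths share a message. After translating one index by a multiple of $k$, we have tokens $i<j$ that both move from the integer $z$ to $z+e$ in some round $t$, with $e>0$.

Since $z-a_i>z-a_j$, their moves differed in an earlier round. In the first such round, both had traveled the same distance $P$, and they made moves $e_i\ne e_j$. If $e_j>e_i$, the greedy rule would give $b_i-a_i<P+e_j\le z-a_j<z-a_i$. This is impossible because $b_i\ge z$. Hence $e_i>e_j$, and the greedy rule gives

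$$b_j-a_j<P+e_i\le z-a_i.\tag{2}$$

Let $r=b_j-z-e$. By Step 2 and (iii), $r\le w_t-1\le e$. Since $b_i\ge z+e$, we also have $r\ge b_j-b_i\ge j-i$. Now (2) yields

$$a_j-a_i>e+r\ge 2(j-i).$$

But $n\le2k$, so consecutive $a_i$ differ by at most 2. This contradiction shows that the paths are vertex-disjoint. ∎

**Example 1.** Let $k=9$, $s=7$ and $p=1$. The active clients occupy positions $0,1,3,5,7,8,10,12,14$, and the shifts are $4,2,1$. After three rounds, every client holds a combination of at most five blocks. The scheme of [1] takes eight rounds and has weight eight.

**Remark 1.** The order of the shifts matters. Suppose that Example 1 used $1,2,4$. Choose $(\mathbf A_0,\mathbf A_1)\ne0$ so that the second message of $W_1$ vanishes, and set the other blocks to zero. Only the seven clients at $0,1,2,4,5,6,8$ would hold anything nonzero, so seven stragglers could prevent decoding.

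### 3.2. Lower bounds on the volume

For the rest of Sec. 3, let $p=1$. Splitting blocks can reduce the volume, but the next theorem shows that a sparse code needs additional rounds for this. We measure the surplus of rounds by

$$\rho=2^T/(s+1)\ge1 .$$

**Theorem 2.** Every straggler-optimal one-port linear scheme satisfies the following.

(a) $V\ge\max\Big\{1,\ \dfrac{\log(s+1)}{6\bar\mu\rho}\Big\}$.

(b) $V\ge\dfrac1{4\rho^2}\log\dfrac{s+1}{\mu_i}-2$ for every $i$.

(c) If $\rho=1$, then $V\ge T$.

*Proof.* A *chain* from $\mathbf A_i$ is a sequence of messages in strictly increasing rounds. The first is sent by the owner of $\mathbf A_i$, and each later one by the receiver of its predecessor. The empty chain ends at the owner. With one port, a chain from $\mathbf A_i$ is determined by its set of rounds.

Set all blocks except $\mathbf A_i$ to zero. If $\tilde{\mathbf A}_j\ne0$, tracing backwards gives a chain to $W_j$ all of whose messages are nonzero. So if a set $\mathcal C$ of messages meets every chain to a set $\mathcal Q$ of clients, the coded blocks of $\mathcal Q$ vanish whenever the messages of $\mathcal C$ do. Comparing kernels gives

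$$\text{total length of }\mathcal C\ \ge\ \tfrac1N\operatorname{rank}\big(\mathbf A_i\mapsto(\tilde{\mathbf A}_j)_{W_j\in\mathcal Q}\big).\tag{3}$$

*Part (a).* The owner of $\mathbf A_i$ may straggle, so (3) shows that it sends total length at least 1. Thus $V\ge1$. If $T>2\log(s+1)$, the second term is below 1. We may therefore assume $T\le2\log(s+1)$.

Let $Nr_{ij}$ be the rank of $\mathbf A_i\mapsto\tilde{\mathbf A}_j$. When $r_{ij}>0$, let $\delta_{ij}$ be the fewest messages in a chain from $\mathbf A_i$ to $W_j$. Define the *level* of a message as the fewest messages in a chain from $\mathbf A_i$ that ends with it.

Along a nonempty chain to $W_j$, the level starts at 1, rises by at most 1 per step, and ends at $\delta_{ij}$ or more. Each of the levels $1,\dots,\delta_{ij}$ therefore meets every such chain. By (3), the messages lying on chains from $\mathbf A_i$ to $W_j$ have total length at least $r_{ij}\delta_{ij}$.

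A message of round $t$ lies on such a chain for at most $2^{t-1}2^{T-t}$ pairs $(i,j)$. All messages together have length at most $nV\le2kV$. Hence

$$2^TkV\ \ge\sum_{i,j:\,r_{ij}>0}r_{ij}\delta_{ij}.\tag{4}$$

Fix $i$. By (1), the $\mu_i$ smallest nonzero $r_{ij}$ sum to at least 1. So some $s+1$ clients have $r_{ij}\ge1/\mu_i$. Shortest chains to these clients use distinct subsets of the $T$ rounds. If $\bar\delta$ is the mean size of these subsets, convexity gives

$$(s+1)4^{-\bar\delta}\le\sum_{R\subseteq\{1,\dots,T\}}4^{-|R|}=(5/4)^T\le2^{T/3}\le(s+1)^{2/3}.$$

Thus $\bar\delta\ge\frac16\log(s+1)$, and block $i$ contributes at least $(s+1)\log(s+1)/(6\mu_i)$ to (4). The claim follows from $\sum_i1/\mu_i\ge k/\bar\mu$.

*Part (b).* Put $\mu=\mu_i$ and $t=\big\lfloor\frac1{2\rho}\log\frac{s+1}{4\mu}\big\rfloor$. We show that

$$V\ge\frac{t-\log(4\rho)}{2\rho}.\tag{5}$$

We may assume $t\ge1$. There are at most $2^T=\rho(s+1)$ chains from $\mathbf A_i$. So at least $(s+1)/2$ of the clients whose coded blocks involve $\mathbf A_i$ are the end of at most $2\rho$ chains.

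The *prefix* of a chain is its part in rounds $1,\dots,t$. The *type* of one of these clients is the nonempty set of prefixes of the chains ending there. There are at most $2^{2\rho t}\le(s+1)/(4\mu)$ types. Hence at least $(s+1)/4$ clients have a type shared by at least $\mu$ clients.

Call a prefix *heavy* if all its messages have length at least $1/(2\rho)$. A type shared by $\mu$ clients contains a heavy prefix. Otherwise, one short message from each of its prefixes would form a set of total length less than 1, contradicting (1) and (3).

Let $f$ be the number of rounds among the first $t$ that contain a message of length at least $1/(2\rho)$. At most $2^{f+T-t}$ chains have a heavy prefix, so $2^{f+T-t}\ge(s+1)/4$. Thus $f\ge t-\log(4\rho)$, which proves (5). Substituting $t$ gives (b), because $\frac1{2\rho^2}+\frac{\log(8\rho)}{2\rho}\le2$ for $\rho\ge1$.

*Part (c).* There are at most $s+1$ chains from $\mathbf A_i$, and they must reach $s+1$ clients. So $\mu_i=1$, every set of rounds gives a chain, and these chains have distinct ends. By (1) and (3), every message of the chain that uses all $T$ rounds has length at least 1. ∎

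**Remark 2.** By (c), when $s+1$ is a power of two, Alg. 1 has the least volume among all round-optimal linear schemes. Part (b) shows that the cost persists for denser codes. Fix $\eta>0$. If even one block participates in at most $s+s^{1-\eta}$ coded blocks, then constant volume requires $\log s+\frac12\log\log s-O(1)$ rounds.

### 3.3. A scheme that attains the trade-off

Consider an acyclic graph with $m$ inputs and $m$ outputs. It is an *$(a,b)$-connector of order $m$* if any $u\le a$ inputs and any $u$ outputs are joined by at least $u-b$ vertex-disjoint paths. An $(m,0)$-connector is a *superconcentrator*.

We say that $m$ clients *evaluate* such a graph if, for any edge coefficients, the $v$-th client starts with the block at input $v$ and ends with the block at output $v$. Throughout this subsection $N\ge s$. Blocks are cut into at most $s$ equal parts, and padding for this purpose at most doubles the volume.

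**Lemma 2.** There are constants $c$ and $s_0$ with the following property. For every $s\ge s_0$ and every integer $0\le\tau\le\log\log s$, some superconcentrator of order $s$ can be evaluated by $s$ clients in at most $\log s+\tau+c$ rounds with volume at most $c\,2^{-\tau}\log s$.

*Proof.* We use two standard families of random bipartite multigraphs. Write $[m]=\{1,\dots,m\}$.

**(G1)** Let $1\le a\le h\le m$, and let $\phi:[m]\to[h]$ have fibers of size at most $2m/h$. Suppose that $D\ge2$ and $(3m/a)^2(2a/h)^D\le\frac12$. Then there are permutations $\pi_1,\dots,\pi_D$ of $[m]$ such that, when each $v$ is joined to all $\phi(\pi_r(v))$, every set of at most $a$ vertices of $[m]$ can be matched into $[h]$.

Indeed, for random permutations, Hall's condition fails with probability at most

$$\sum_{1\le u\le a}\binom mu^2\Big(\frac{2u}h\Big)^{uD}\le\sum_{1\le u\le a}2^{-u}<1 .$$

**(G2)** Let $1\le b\le h$ be integers, and let $d>2(h/b)\ln(3h/b)$. Then some union of $d$ permutations of $[h]$ matches any $u$ left vertices with any $u$ right vertices, up to fewer than $b$ on each side.

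Indeed, for random permutations, some $b$ left and $b$ right vertices span no edge with probability at most $(3h/b)^{2b}\exp(-db^2/h)<1$. If there is no such pair of sets, any maximal matching suffices.

*Step 1: Reducing the order.* Take an $(h,b)$-connector of order $h\ge4$, and add $m\ge h$ new inputs and outputs. Join the new inputs directly to the new outputs by (G2), so that fewer than $h/4$ terminals remain unmatched. Join the new inputs to the old inputs by (G1) with $a=h/4$, and the old outputs to the new outputs by its mirror image. The result is an $(m,b)$-connector of order $m$.

If $m/h$ is bounded, the new edges form a graph of bounded degree. By König's edge-coloring theorem, the corresponding messages take a bounded number of rounds.

When $h=m/2$, we can also cut every block into two halves. The first halves go to a copy of the inner graph on one half of the clients, and the second halves to a copy on the other half. Both copies use the same coefficients. Let $c_1\ge2$ be an absolute integer bound on the rounds of such a *halving step*, excluding the inner graph.

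Set $\epsilon=1/(8c_1)$ and $K=4c_1$. Let $m=2^\ell$ be the largest power of two not exceeding $s/K$. We take $s_0$ large enough for all the estimates below. We construct $K$ connectors of order $m$, each handling a different range of set sizes.

*Step 2: Large sets.* Apply $J=\lceil4\epsilon\ell\rceil$ nested halving steps, with an edgeless innermost graph. The innermost graph has order at most $m^{1-4\epsilon}$, so this gives an $(m,m^{1-4\epsilon})$-connector. It takes $c_1J\le\ell$ rounds. Messages at depth $j\ge0$ have length at most $2^{-j}$, so the volume is at most $2c_1$.

*Step 3: Hub graphs.* Let $h,d,\sigma$ be powers of two with $hd\sigma=m$ and $h\ge m^\epsilon$. A *hub graph* has three layers of edges:

- The inputs are joined to $h$ first hubs by (G1), with $a=hm^{-\epsilon}$, $D=3/\epsilon$ and fibers of size $m/h$.
- The first hubs are joined to $h$ second hubs by permutations $\psi_1,\dots,\psi_d$.
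- The second hubs are joined to the outputs by the mirror image of the first layer.

To evaluate it, label the clients $(i,j,z)\in[h]\times[d]\times[\sigma]$, and let $\phi$ return the first coordinate. Cut each block into $\sigma$ stripes and proceed as follows.

1. In $D$ rounds, client $v$ sends its suitably scaled input to $\pi_1(v),\dots,\pi_D(v)$. Each client adds up what it receives. The sum over the clients with first coordinate $i$ is now the value of first hub $i$.
2. Use $\log\sigma$ rounds of recursive halving along $z$. In each, paired clients exchange complementary halves of their current vectors and add. The message lengths are $\frac12,\frac14,\dots,\frac1\sigma$.
3. Use $\log d$ rounds of pairwise exchange and addition along $j$. Client $(i,j,z)$ now holds stripe $z$ of first hub $i$.
4. In one round, client $(i,j,z)$ sends its scaled stripe to $(\psi_j(i),j,z)$.
5. Repeat item 3, then reverse item 2 to collect the stripes. Every client with first coordinate $i$ now holds second hub $i$.
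6. Deliver these values to the outputs in $D$ rounds.

The total cost is

$$2\log(m/h)+2D+1\ \text{ rounds},\qquad\text{volume at most }\ 2D+2+\frac{2\log d+1}{\sigma}.\tag{6}$$

*Step 4: Intermediate sets.* For each $\gamma\in\{\frac12,\frac12+\epsilon,\dots,1-3\epsilon\}$, take $h=2^{\lceil\gamma\ell\rceil}$ and let $\sigma$ be the power of two in $[\ell,2\ell)$. Then $d\ge m^{3\epsilon}/(4\ell)$. For $b=\lfloor m^{\gamma-2\epsilon}\rfloor$ we have $h/b\le4m^{2\epsilon}$, so (G2) supplies the permutations $\psi_j$.

The resulting hub graph is an $(m^{\gamma-\epsilon},m^{\gamma-2\epsilon})$-connector. Since $h\ge\sqrt m$, (6) gives at most $\ell+O(1)$ rounds and volume $O(1)$. There are $K-2$ such graphs.

*Step 5: Small sets.* Take $h=d=2^{\lfloor(\ell-\tau)/2\rfloor}$, and let the $\psi_j$ be all the cyclic shifts. Every first hub is then joined to every second hub. Since $2^\tau\le\log s$, we have $h\ge m^{1/2-\epsilon}$, so this is an $(m^{1/2-2\epsilon},0)$-connector. Here $\sigma\ge2^\tau$. By (6), it takes at most $\ell+\tau+O(1)$ rounds and volume $O(2^{-\tau}\log s)$.

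*Step 6: Assembly.* Identify the inputs of the $K$ connectors, and likewise their outputs. Given equally many inputs and outputs, route first through the graph of Step 2. Then use those of Step 4 in decreasing order of $\gamma$, and finally that of Step 5. Each leaves no more terminals than the next can accept, and the last leaves none. So the union is a superconcentrator of order $m$.

Since $Km\le s$, the $K$ connectors can be evaluated simultaneously by disjoint sets of clients. Copying the inputs and adding the outputs takes $O(K)$ rounds of one-block messages. Finally, $s/m<2K$, so one application of Step 1 raises the order to $s$ at constant cost. ∎

**Theorem 3.** There is an absolute constant $C$ with the following property. For all $1\le s\le k$, $N\ge s$ and integers $T\ge\log(s+1)$, there is a sparsest straggler-optimal one-port scheme with at most $T$ rounds, weight and access at most $s+1$, and

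$$V\le C\Big(1+\frac{(s+1)\log(s+1)}{2^T}\Big).$$

*Proof.* *Case 1: $s<s_0$ or $T<\log s+c+1$.* Either $s$ or $\rho$ is bounded. Alg. 1 has $V\le\lceil\log(s+1)\rceil$, which suffices.

*Case 2: $s\ge s_0$ and $T\ge\log s+c+1$.* Apply Lemma 2 with

$$\tau=\lfloor\min\{T-\log s-c-1,\ \log\log s\}\rfloor .$$

Let $G_0$ be the set of passive clients. Divide the active clients into groups $G_1,\dots,G_q$ of size $s$, of which the last may be smaller. In one round, the members of each $G_{g+1}$ send their blocks to distinct members of $G_g$. All groups $G_g$ with $g<q$ then evaluate the superconcentrator on the received blocks. They do so in parallel, with independent coefficients and with missing inputs set to zero.

The coded block of a client is a random combination of its own block and its superconcentrator output, whichever exist. The bounds on rounds and volume follow from Lemma 2. A client in $G_g$ sees only its own block and those of $G_{g+1}$. A block reaches only its owner and $s$ other clients. It remains to check the condition of Lemma 1.

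Let $S$ be a set of $s$ stragglers, and put $f_g=|S\cap(G_g\cup\dots\cup G_q)|$. Since $|S\cap G_g|\le f_g\le|G_g|$, we can choose $X_g$ with

$$S\cap G_g\subseteq X_g\subseteq G_g,\qquad|X_g|=f_g .$$

Then $X_0=G_0$, $X_q\subseteq S$, and $|X_g\setminus S|=|X_{g+1}|$ for $g<q$. Route the blocks of $X_{g+1}$ through the superconcentrator of $G_g$ to the clients $X_g\setminus S$. Route every other block directly to its owner's coded block. These $k$ paths are vertex-disjoint and end at the $k$ survivors. ∎

**Corollary 1.** Let $p=1$ and $N\ge s$. Among sparsest straggler-optimal linear schemes, the least volume in $T\ge\log(s+1)$ rounds is $\Theta\big(1+2^{-T}(s+1)\log(s+1)\big)$, and the least delay is

$$\alpha\log(s+1)+\alpha\log\Big(1+\frac\beta\alpha\log(s+1)\Big)\pm O(\alpha+\beta).$$

All implied constants are absolute. If $k>s^2$, both statements also hold among schemes of minimum weight $\hat\omega=s+1$.

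*Proof.* In both classes $\bar\mu<3$, so Theorems 2(a) and 3 give the volume. Put $y=(\beta/\alpha)\log(s+1)$. By Theorem 2(a), the delay is at least

$$\alpha\Big(\log(s+1)+\log\rho+\frac y{18\rho}\Big).$$

The lower bound follows from $\log(1+y)\le\log\rho+\log(1+y/\rho)\le\log\rho+y/(18\rho)+O(1)$. For the upper bound, apply Theorem 3 with $T=\lceil\log((s+1)(1+y))\rceil$. Then $\beta V\le C(\alpha+\beta)$. ∎

## 4. Heterogeneous Edge Computing

We follow the reduction to weakest-type clients in [1]. Suppose that $W_v$ has an integer capacity $\kappa_v\ge1$. It computes $\kappa_v$ coded blocks and, if active, generates $\kappa_v$ data blocks. We further assume that it has $p\kappa_v$ ports. Let $\bar k$ and $\bar s$ be the total capacities of the active and passive clients, with $1\le\bar s\le\bar k$.

**Corollary 2.** In $\lceil\log_{p+1}(\bar s+1)\rceil$ rounds of one-block messages, the system can be made resilient to any set of clients of total capacity at most $\bar s$. Every coded block combines at most $\lceil\bar k(\bar s+1)/(\bar k+\bar s)\rceil$ data blocks.

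*Proof.* Replace $W_v$ by $\kappa_v$ virtual clients with $p$ ports each, and apply Theorem 1. ∎

We do not claim that this number of rounds is optimal, since a strong client can spread a block faster.

## 5. Comparative Evaluation

The following comparison is analytical and uses one port.

| Scheme | Rounds | Volume | Weight |
|---|---|---|---|
| Cyclic scheme [1] | $s+1$ | $s+1$ | $s+1$ |
| [1] with concatenated forwarding [6] | $\lceil\log(s+1)\rceil+1$ | $s+1$ | $s+1$ |
| Systematic MDS encoding [4] | at least $\log k$ | $\Omega(\log s)$ | $k$ |
| **Theorem 1** | $\lceil\log(s+1)\rceil$ | $\lceil\log(s+1)\rceil$ | $\hat\omega$ |
| **Theorem 3** ($N\ge s$) | $\log s+\log\log s+O(1)$ | $O(1)$ | at most $s+1$ |

**Communication Delay:** For $k=64$ and $s=63$, Alg. 1 reduces the delay of [1] from $64(\alpha+\beta)$ to $6(\alpha+\beta)$. Theorem 3 is of asymptotic interest: its constants are large and its graphs are not explicit.

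**Privacy:** In the same example, a client has access to at most 33 of the 64 blocks, which is the minimum possible, whereas [1] exposes all 64 to each active client. Each client sends to at most six neighbors. These neighbors are chosen by the scheme, and we do not treat a prescribed trust graph.

**Product Computation for Sparse Matrices:** Alg. 1 attains the weight of the best central encoder [2], so its shorter delay costs nothing in weight. For $k\le s^2$, we leave open whether the trade-off of Theorem 3 can also be attained at weight exactly $\hat\omega$. All decoding guarantees here are in exact arithmetic, and we do not bound condition numbers.
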